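# Tight Regret Bounds for Precision@k and Partial AUC at Small Cutoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision@k and partial AUC depend on the $K$ top ranked points of a dataset, and $K$ is often far smaller than the number of points $T$. In the online framework of Kar, Narasimhan and Jain, the surrogates for these measures have size $O(K)$, yet the known regret bound is $O(\sqrt T)$ whatever the cutoff. We determine how far this bound can be improved. For the worst convex set of linear predictors in the unit ball of $\mathbb R^d$, and streams with at most $K$ positives, the minimax regret for Precision@k is
$$\min\{K,\ \sqrt T,\ \sqrt K\,d^{1/4}\}$$
up to a factor $O(\sqrt{\log T})$. We prove the corresponding result for partial AUC. In high dimension, therefore, the known bound is optimal whenever it is not vacuous, and no learner has regret $o(K)$ when $K\le\sqrt T$. In low dimension a randomized method attains the better rate, while Follow-the-Regularized-Leader does not. The lower bound rests on a structural lemma that prevents the learner from profiting from points that drop out of the top of the list. Finally, on the Euclidean ball, deterministic learners suffer regret $\Omega(\min\{K,\sqrt T\})$ in high dimension, whereas a randomized learner achieves $\tilde O(K^{4/5})$ in every dimension.

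## 1 Introduction

In screening and retrieval tasks, only a short prefix of a ranked list is acted upon. Precision@k (Prec@k) and the partial area under the ROC curve (pAUC) are designed for such tasks. They are non-decomposable, because whether a point counts depends on how all the other points are scored.

Kar, Narasimhan and Jain [1] introduced an online framework for such losses. In each round, the learner pays the amount by which the new point raises the loss of its current predictor. They showed that Follow-the-Regularized-Leader (FTRL) has cumulative regret $O(\sqrt T)$ for the structural surrogate of Prec@k, and stated a similar bound for pAUC.

These bounds do not improve as the cutoff shrinks. If only $K$ points count, every fixed predictor already has regret $O(K)$, so the guarantee says nothing when $K\le\sqrt T$. One might hope for regret $\sqrt K$, which is what the usual lower bound gives when $K$ points receive random signs. To prove more, an adversary must replace the top of the list many times. This is delicate: the learner knows which points are about to drop out, and it can lower its penalty by scoring them highly.

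### 1.1 Our Contributions

Our main contribution is a lower bound of $\Omega(\min\{K,\sqrt T,\sqrt K d^{1/4}\})$ for both surrogates. It holds for randomized learners with unlimited time and memory, on streams fixed in advance, when the predictors range over a box. For pAUC with false positive range $[0,\beta]$, it shows that the constant in the dimension-free bound of [1, Theorem 3] must grow as $1/\beta$ rather than $1/\sqrt\beta$.

We then match the lower bound within a factor $O(\sqrt{\log T})$, using exponential weights with a Gaussian prior. A change of algorithm is necessary, since FTRL has regret $\Omega(\min\{K,\sqrt T\})$ already in the plane.

Finally, we show that on the Euclidean ball, randomization changes which cutoffs are learnable. Deterministic learners need $K\gg\sqrt T$ for regret $o(K)$ in high dimension. For randomized learners, $K\gg\log^2T$ suffices. The results for Prec@k are as follows.

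| Predictors | Learner | Minimax regret |
|---|---|---|
| Worst convex set in $\mathbb R^d$ | Randomized | $\tilde\Theta(\min\{K,\sqrt T,\sqrt Kd^{1/4}\})$ |
| Worst convex set, unrestricted $d$ | Randomized or deterministic | $\Theta(\min\{K,\sqrt T\})$ |
| Unit ball, unrestricted $d$ | Deterministic | $\Theta(\min\{K,\sqrt T\})$ |
| Unit ball, unrestricted $d$ | Randomized | Between $\Omega(\sqrt K)$ and $\tilde O(K^{4/5})$ |

### 1.2 Related Work

The surrogates we study are due to Joachims [2] and to Narasimhan and Agarwal [3]. The closest work is [1], whose regret bounds are, to our knowledge, the best known for these surrogates in this framework. Later work mostly uses other models. Kar et al. [4] give mistake bounds for Prec@k when each mini-batch is ranked separately. Kotłowski et al. [5] treat confusion matrix measures on i.i.d. streams. Zhang and Tewari [6] find minimax rates for ranking with top-$k$ feedback, where the loss is additive over rounds.

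Our upper bound in dimension $d$ is a small-loss bound. Such bounds are known for smooth losses [7], and their minimax form has recently been studied for linear losses by Mayo [8] and for general convex losses by Sakaue [9]. We claim no novelty for that upper bound when the penalties are convex; here they are not. Lower bounds for general convex losses do not transfer to our setting, because the adversary cannot choose the penalties freely.

We borrow several techniques: random sign lower bounds [10], continuous exponential weights [11], Gaussian regularization of a Gibbs distribution [12], and the entropy bound on conditional means [13].

## 2 Problem Formulation

The learner chooses predictors from a nonempty closed convex subset $\mathcal W$ of the unit ball of $\mathbb R^d$. In round $t\le T$ it plays $w_t$, and then receives a point $x_t$ with $\|x_t\|\le1$ and a label $y_t\in\{-1,1\}$. Let $F_t(w)$ be the loss on the first $t$ points, with $F_0=0$. Following [1], the penalty and the cumulative regret are
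$$\mathcal L_t=F_t-F_{t-1},\qquad \mathrm{Reg}=\sum_{t=1}^T\mathcal L_t(w_t)-\min_{w\in\mathcal W}F_T(w).$$
Adding to $F_t$ a term that does not depend on $w$ leaves the regret unchanged.

An *oblivious* adversary fixes the stream in advance. A *responding* adversary, as described in [1], sees $w_t$ before choosing $(x_t,y_t)$. The two are equivalent against deterministic learners. Unless stated otherwise, the adversary is oblivious.

Write $s_i=\langle w,x_i\rangle$. For a list $a$, let $\mathrm{top}_r(a)$ be the sum of its $r$ largest entries. Let $\lambda_r(a)$ be its $r$-th largest entry, or $-\infty$ if there is none. Appending an entry $z$ gives
$$\mathrm{top}_r(a,z)-\mathrm{top}_r(a)=(z-\lambda_r(a))_+,\qquad \mathrm{top}_r(a,z)-\mathrm{top}_{r-1}(a)=\max\{z,\lambda_r(a)\}.\tag{1}$$

**Precision@k.** For a fraction $k$, put $K_t=\lceil kt\rceil$ and $K=K_T$. The surrogate of [1, 2] maximizes $\sum_{i\le t}\big((\bar y_i-y_i)s_i-y_i\bar y_i\big)$ over sign vectors $\bar y$ with $K_t$ positive entries. Up to a term independent of $w$, it equals $2F_t$, where
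$$F_t(w)=\mathrm{top}_{K_t}\big(s_i-y_i+2:\ i\le t\big)+\sum_{i\le t,\ y_i=1}(1-s_i).$$
We consider streams with $T_+\le K$ positives, so that the second, decomposable term does not dominate. The experiments in [1] use $T_+=K$.

**Partial AUC.** Let the stream have $T_+\ge1$ positives and $T_-$ negatives, of which $t_-$ arrive by round $t$. Put $K_t=\lceil\beta t_-\rceil$ and $K=K_T$. The surrogate of [1, 3], divided by $T_+$, is
$$F_t(w)=\frac1{T_+}\sum_{i\le t,\ y_i=1}\mathrm{top}_{K_t}\big((1-s_i+s_j)_+:\ j\le t,\ y_j=-1\big).$$

The learner knows $\mathcal W$, $T$ and $k$, or $\mathcal W$, $T_+$, $T_-$ and $\beta$. Throughout, we assume $d\ge2$, $k,\beta\le1/4$ and $K\ge K_0:=320000$. All implied constants are absolute, and we have not optimized them. We write
$$\rho(K,T,d)=\min\{K,\sqrt T,\sqrt K\,d^{1/4}\}.$$

The next lemma follows directly from (1), since $\lambda_r$ is 1-Lipschitz in the maximum norm and all list entries above are nonnegative.

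**Lemma 1.** *For both losses, $F_t$ is convex, $\mathcal L_t\ge0$, and $0\le F_T\le6K$ on the unit ball. For Prec@k, $\mathcal L_t$ is 3-Lipschitz in the maximum norm of the scores, and hence in $w$. For pAUC, $\mathcal L_t$ is 4-Lipschitz in $w$ if $y_t=-1$, and $(2K/T_+)$-Lipschitz if $y_t=1$.*

This gives two baselines. Any fixed predictor has regret at most $6K$. FTRL plays a minimizer of $F_{t-1}(w)+\frac\eta2\|w\|^2$ over $\mathcal W$. By [1, Theorem 1 and Appendix A], if each $F_t$ is convex and each $\mathcal L_t$ is $G_t$-Lipschitz, its regret is at most $\eta/2+\sum_tG_t^2/\eta$. Tuning $\eta$ gives $O(\sqrt T)$ for Prec@k and $O(\sqrt{T_-}+K/\sqrt{T_+})$ for pAUC.

## 3 Lower Bounds for Online Learning at Small Cutoffs

### 3.1 A Lower Bound for All Learners

We use the following box, which lies in the unit ball. Its first coordinate acts as a fixed bias.
$$\mathcal W_d=\{1/\sqrt2\}\times[-\delta,\delta]^{d-1},\qquad\delta=1/\sqrt{2(d-1)}.$$

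**Theorem 2.** *Let $\mathcal W=\mathcal W_d$. For every randomized learner there is a stream on which:*

1. *for Prec@k, with any prescribed $T_+\le K$, we have $\mathbb E\,\mathrm{Reg}=\Omega(\rho(K,T,d))$;*
2. *for pAUC, we have $\mathbb E\,\mathrm{Reg}=\Omega\big(\rho(K,T_-,d)+K/\sqrt{T_+}\big)$.*

See Appendix A for a proof. In our construction the scores rise steadily, so that the top of the list is constantly replaced. The points come in generations, and each generation puts random signs on its own coordinates. After a delay, every later point carries a charge for deviating from the best response to those signs. The delay is chosen so that, as a generation drops out, its charge is carried by the arriving points but by none of the points near the threshold.

**Parameters.** For pAUC, read $T_-$ for $T$ in this construction. Set
$$B=\Big\lfloor\min\Big\{\sqrt{d-1},\ \frac TK,\ \frac K{K_0}\Big\}\Big\rfloor,\qquad n=\Big\lfloor\frac K{80B}\Big\rfloor,\qquad M=2Bn,\qquad N=BM.$$
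Then $B\ge1$, $n\ge4000$, $K/80\le M\le K/40$ and $N\le T/40$. We describe the scores as affine functions of a vector $u\in[-1,1]^{B^2}$. Appendix A realizes them on $\mathcal W_d$ after dividing by $230B$.

**The stream.** The positives come first and lie at the origin. Number the negatives consecutively so that the last one has index $N$. Indices $1,\dots,N$ are *active*. At least $2K$ negatives precede them, and in active rounds the cutoff lies in $[K/4,K]\subseteq[10M,K]$. Index $i$ has *height*
$$h_i=\max\{i,-2K\}/M.$$

Generation $b\in\{1,\dots,B\}$ consists of the indices with $b-1<h_i\le b$. Partition the coordinates of $u$ into sets $J_1,\dots,J_B$ of size $B$. Assign the odd indices $i$ of generation $b$ cyclically to coordinates $j(i)\in J_b$, and give them independent uniform signs $\xi_i$. Each coordinate is thus used $n$ times, at heights $1/n$ apart. For all other indices, the term $\xi_iu_{j(i)}$ below is zero.

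Let $u_j^*\in\{-1,1\}$ minimize $u_j\sum_{i:j(i)=j}\xi_i$, with ties broken in favor of $1$. Define the deviations and the charges by
$$Y_j(u)=1-u_j^*u_j\in[0,2],\qquad \bar Y_b(u)=\frac1B\sum_{j\in J_b}Y_j(u),\qquad A_i(u)=\sum_{b:\ b+7<h_i}\bar Y_b(u).$$
The score of negative $i$ is
$$z_i(u)=h_i+\xi_iu_{j(i)}+A_i(u).\tag{2}$$
It depends only on signs with index at most $i$, and $A_i(u^*)=0$.

The comparator $u^*$ gains only about $1/\sqrt n$ per round, so the learner's gain from moving the threshold must be smaller still. The following lemma bounds it by $6/n$, for every choice of signs.

**Lemma 3 (Structural Lemma).** *For every active $t$, every integer $r\in[10M,K]$ and every $u\in[-1,1]^{B^2}$,*
$$\lambda_r\big(z_i(u):i<t\big)-\lambda_r\big(z_i(u^*):i<t\big)\le A_t(u)+\frac6n.$$

See Appendix B for a proof.

### 3.2 Deterministic Learners

A ball gives the learner more freedom than a box, since it can spend its entire norm on the points that are about to drop out. A responding adversary can counter this by building each new point from the average of the learner's current top list.

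**Theorem 4.** *Consider Prec@k on the unit ball of $\mathbb R^d$. A responding adversary can force $\mathrm{Reg}=\Omega(\min\{K,\sqrt T,\sqrt d\})$ on every run of every learner. In particular, every deterministic learner has this regret on some fixed stream.*

See Appendix C for a proof. For FTRL, high dimension is not needed.

**Proposition 5.** *Consider Prec@k on $\mathcal W_2$. For every $\eta>0$, there is a stream on which FTRL has regret $\Omega(\min\{K,\sqrt T\})$.*

See Appendix D for a proof.

## 4 Randomized Methods for Small Cutoffs

### 4.1 Exponential Weights with a Gaussian Prior

Our first method draws $w_t$ from the density
$$p_t(w)\ \propto\ \exp\Big(-\frac{F_{t-1}(w)}\tau-\frac{\|w\|^2}{2\sigma^2}\Big),\qquad w\in\mathcal W,\tag{3}$$
taken with respect to Lebesgue measure on the affine hull of $\mathcal W$. This density is strongly log-concave even though the penalties are not convex. Its mode is the FTRL iterate with $\eta=\tau/\sigma^2$.

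**Theorem 6.** *For every $\mathcal W$, either the method (3) with suitable $\sigma,\tau$, or a fixed predictor, guarantees*
$$\mathbb E\,\mathrm{Reg}=O\big(d^{1/4}\sqrt{K\log T}\big)$$
*for Prec@k. The same holds for pAUC with an additional term $O(K/\sqrt{T_+})$. The choice of method depends only on the known parameters.*

See Appendix E for a proof. Theorems 2 and 6, together with the two baselines, give the minimax rates.

**Corollary 7.** *The value $\sup_{\mathcal W}\inf_{\rm learner}\sup_{\rm stream}\mathbb E\,\mathrm{Reg}$ is within a factor $O(\sqrt{\log T})$ of*
$$\rho(K,T,d)\quad\text{for Prec@k},\qquad\qquad\rho(K,T_-,d)+K/\sqrt{T_+}\quad\text{for pAUC}.$$
*The factor is $O(1)$ when $d\ge\min\{K,T/K\}^2$, with $T_-$ in place of $T$ for pAUC.*

In the normalization of [1, Theorem 3], the optimal regret for pAUC is therefore
$$\tilde\Theta\left(\frac1{\sqrt{T_+}}+\min\Big\{1,\ \frac1{\beta\sqrt{T_-}},\ \frac{d^{1/4}}{\sqrt{\beta T_-}}\Big\}\right).$$

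### 4.2 A Dimension-free Method for the Ball

Theorem 2 uses a box, and Theorem 4 uses a responding adversary. Our last result shows that the lower bound fails if both features are removed.

**Theorem 8.** *For Prec@k on the unit ball of any dimension, some randomized learner has $\mathbb E\,\mathrm{Reg}=O(K^{4/5}\log^{2/5}T)$ on every fixed stream.*

The method maintains a Gibbs distribution on all of $\mathbb R^d$ whose mean lies in the ball. A sample may lie far outside the ball, so the method keeps only the sample's top list and takes the conditional mean given that list. This vector is nearly feasible, because the list has entropy at most $K\log T$. In all but $O(K)$ rounds its expected penalty is no larger than the sample's, because the penalty is convex once the list is fixed. See Appendix F for a proof. We make no claim about running time.

Two questions remain open. For randomized learners on the ball we know only the elementary lower bound $\Omega(\sqrt K)$, given by $K$ positives with random signs. We also do not know whether a deterministic learner can match Theorem 6.

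## A Proof of Theorem 2

**Realizing the scores.** Among the last $d-1$ coordinates of $w$, choose $B^2$ disjoint groups of size $q=\lfloor(d-1)/B^2\rfloor$. Let $u_j=\langle a_j,w\rangle$ be the sum of the coordinates in group $j$, divided by $q\delta$. As $w$ ranges over $\mathcal W_d$, the vector $u$ ranges over $[-1,1]^{B^2}$. The vectors $a_j$ are orthogonal, and $\|a_j\|^2=2(d-1)/q\le4B^2$.

Write (2) as $z_i(u)=c_0+\sum_jc_ju_j$. Since $-160\le h_i\le B$, we have $|c_0|\le160B$. The sign term contributes at most one coefficient $\pm1$. The charge contributes at most $B^2$ coefficients $\pm1/B$, on other coordinates. Hence $\sum_jc_j^2\le2$. With $e_0$ the bias direction, set
$$x_i=\frac{\sqrt2\,c_0e_0+\sum_jc_ja_j}{230B}.$$
Then $\|x_i\|^2\le(2\cdot160^2+8)/230^2<1$ and $\langle w,x_i\rangle=z_i(u)/(230B)$.

**One round.** Before the active rounds, all penalties are constant on $\mathcal W_d$. From the last inactive round onward, both losses equal the sum of the $K_t$ largest negative scores, up to terms independent of $w$. For Prec@k, this holds because the positives have list entry 1, while at least $K$ negatives have entries at least 2. For pAUC, it holds because $(1+s_j)_+=1+s_j$.

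We measure penalties in the units of $z$, and index the active rounds by $t=1,\dots,N$. Let $r$ be the cutoff in round $t$, and put $\lambda(u)=\lambda_r(z_i(u):i<t)$. Since $|z_i(u^*)-h_i|\le1$ and $r\ge10M$,
$$\lambda(u^*)\le\frac{t-r}M+1<\frac tM-1\le z_t(u^*).$$
There are two cases in (1).

- If the cutoff does not change in round $t$, then $\mathcal L_t(u)\ge z_t(u)-\lambda(u)$, with equality at $u^*$.
- If the cutoff increases, then $\mathcal L_t(u)\ge z_t(u)$, again with equality at $u^*$.

Using Lemma 3 in the first case and $A_t\ge0$ in the second, we obtain, for every $u$,
$$\mathcal L_t(u)-\mathcal L_t(u^*)\ge\xi_t\big(u_{j(t)}-u^*_{j(t)}\big)-\frac6n.$$

**Summing.** The learner's play in round $t$ is independent of $\xi_t$, so its sign term has mean zero. By Khintchine's inequality [10], a sum of $n$ independent signs has expected absolute value at least $\sqrt{n/2}$. Since $N=2B^2n$ and $n\ge4000$, the expected regret in the units of $z$ is at least
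$$B^2\sqrt{n/2}-12B^2\ge B^2\sqrt n/2.$$
Dividing by $230B$ and using $Bn\ge K/160$ gives
$$\mathbb E\,\mathrm{Reg}\ge\frac{B\sqrt n}{460}=\Omega(\sqrt{BK})=\Omega(\rho(K,T,d)).$$
The signs are drawn independently of the learner, so some fixed choice of signs attains this bound.

**The remaining term for pAUC.** Present all the negatives first, at the origin. Then present the positives $x_t=\xi_t(0,1,\dots,1)/\sqrt{d-1}$ with independent signs. Their penalties are $\frac K{T_+}(1-\langle w,x_t\rangle)$, and $\langle w,x_t\rangle$ ranges over $[-1/\sqrt2,1/\sqrt2]$. Khintchine's inequality gives expected regret at least $K/(2\sqrt{T_+})$. The larger of the two lower bounds is at least half their sum. ∎

## B Proof of Lemma 3

All indices below are smaller than $t$. Put $h=(t-r)/M$ and $\lambda^*=\lambda_r(z_i(u^*):i<t)$. The $r$-th largest height is $h$, so $|\lambda^*-h|\le1$.

Call generation $b$ *near* if $h-2\le b<h+3$. At most five generations are near. Define
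$$Y=\sum_{b\text{ near}}\bar Y_b(u),\qquad\gamma=\min\{Y,2\}+\frac6n\le3,\qquad z_i'=h_i+\xi_iu_{j(i)},$$
and consider the sets
$$U=\{i:z_i'>\lambda^*+\gamma\},\qquad U^*=\{i:z_i(u^*)>\lambda^*\}.$$
By definition, $|U^*|\le r-1$. The lemma therefore follows from the two steps below.

**Step 1: if $z_i(u)>\lambda^*+A_t(u)+6/n$, then $i\in U$.**

If $h_i>h+5$, then $z_i'>h+4\ge\lambda^*+\gamma$, as required.

Suppose instead that $h_i\le h+5$. Every near generation $b$ satisfies
$$h_i\le b+7<h+10\le h_t,$$
so it is charged in $A_t$ but not in $A_i$. Every generation charged in $A_i$ is also charged in $A_t$, and all charges are nonnegative. Hence $A_t(u)-A_i(u)\ge Y$, and
$$z_i'=z_i(u)-A_i(u)>\lambda^*+Y+6/n\ge\lambda^*+\gamma.$$

**Step 2: $|U|\le|U^*|$.**

If $Y\ge2$, then $U\subseteq U^*$, because $z_i'\le z_i(u^*)+2$. So assume that $\gamma=Y+6/n$.

Let $i\in U\setminus U^*$. Then $z_i'>z_i(u^*)$, so $i$ carries a sign, and $\xi_iu_j^*=-1$ for $j=j(i)$. Thus $z_i(u^*)=h_i-1$ and $z_i'=h_i-1+Y_j(u)$. It follows that
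$$h_i\in\big(\lambda^*+1-Y_j(u),\ \lambda^*+1\big]\subseteq(h-2,\ h+2].$$
In particular, $i$ belongs to a near generation. The heights assigned to coordinate $j$ are $1/n$ apart, so at most $nY_j(u)+1$ of them lie in the first interval. Summing over the coordinates of the near generations gives
$$|U\setminus U^*|\le nBY+5B.$$

Next, consider the even integers $i$ with $i/M\in(\lambda^*,\lambda^*+\gamma]$. They lie in $(t-r-M,\ t-r+4M]$, which is contained in $(-2K,t)$. Each is therefore the index of an earlier negative with no sign, and $z_i'=z_i(u^*)=i/M$. All of them belong to $U^*\setminus U$, so
$$|U^*\setminus U|\ge\frac{\gamma M}2-1=nBY+6B-1\ge|U\setminus U^*|.\qquad∎$$

## C Proof of Theorem 4

Put $N=\lfloor\min\{K^2/128,\ T/8,\ d-1\}\rfloor$, and let $e_0,\dots,e_N$ be orthonormal.

**The adversary.** It first presents $\lceil T/2\rceil$ negatives at the origin. From then on, $K/4\le K_t\le K$, and the $K_t$-th largest negative score is nonnegative for every $w$. On the unit ball, no positive has a larger list entry than a negative. So, up to terms independent of $w$,
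$$F_t(w)=\mathrm{top}_{K_t}(s_i:i\le t,\ y_i=-1)-\sum_{i\le t,\ y_i=1}s_i.$$

The adversary then responds to $w_t$ as follows.

- If $\langle w_t,e_0\rangle<1/4$, it presents the positive point $e_0$.
- Otherwise it presents the next *active* negative, say the $m$-th. The *parents* of this point are the $K_t$ earlier negatives with the highest scores under $w_t$. Choose a sign $\xi_m$ with $\xi_m\langle w_t,e_m\rangle\ge0$, and set
$$x^{(m)}=(\text{average of the parents})+\frac12\Big(\xi_me_m+\frac{e_0}{\sqrt N}\Big).$$

This phase ends after $N$ active negatives or $\lceil\sqrt N\rceil\le K$ positives, whichever comes first. It lasts at most $2N\le T/4$ rounds. All remaining points are negatives at the origin.

**The points have norm at most one.** Give $x^{(m)}$ the label $m$. Copies of the origin are interchangeable, so in each parent set we label them $0,-1,-2,\dots$. All labels then exceed $-K$.

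Consider the walk that starts at $m$, repeatedly moves to a uniformly random parent, and stops at a nonpositive label. Let $P_i$ be the probability that it visits $i\ge1$. Unrolling the definition gives
$$x^{(m)}=\frac12\sum_{i=1}^mP_i\Big(\xi_ie_i+\frac{e_0}{\sqrt N}\Big).$$
By the Cauchy–Schwarz inequality, $\|x^{(m)}\|^2\le\frac12\sum_iP_i^2$. The sum $\sum_iP_i^2$ is the expected number of positive labels visited by both of two independent walks from $m$.

Each active point has at least $K/4$ parents, with distinct smaller labels. Each step therefore lowers the label by at least $K/8$ in expectation. So a walk takes at most $8(N+K)/K$ steps in expectation.

Run the two walks together, always advancing one whose label is largest. Every common positive label other than $m$ arises from a step that lands on the current position of the other walk. Given the past, each step does so with probability at most $4/K$. Hence
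$$\sum_iP_i^2\le1+\frac{64(N+K)}{K^2}\le2,$$
and $\|x^{(m)}\|\le1$.

**The regret.** Let $w^*=\big(e_0-N^{-1/2}\sum_m\xi_me_m\big)/\sqrt2$, where the sum is over the active negatives presented. Then $\|w^*\|\le1$, and by induction every negative has score zero under $w^*$. Thus $w^*$ pays nothing on negative rounds, while by (1) the learner pays a nonnegative amount.

On an active negative, the average score of the parents under $w_t$ is at least the threshold, which is nonnegative. The new score exceeds this average by at least $1/(8\sqrt N)$. In both cases of (1), the learner therefore pays at least $1/(8\sqrt N)$.

On a positive, the learner pays at least $1/\sqrt2-1/4$ more than $w^*$. Whichever way the phase ends, $\mathrm{Reg}\ge\sqrt N/8$. ∎

## D Proof of Proposition 5

Write $w=(1,u)/\sqrt2$ with $u\in[-1,1]$. After doubling all losses, the scores $c$ and $c\pm u$ are available for $|c|\le1$, and the regularizer is $\eta u^2/2$ plus a constant. Put $R=\min\{K,\sqrt T\}$. All points below are negatives.

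**Case 1: $\eta\ge R$.** Use the score $1+u$ in the last $m=\lfloor R/4\rfloor$ rounds, and the score 0 before them. After $j$ of these rounds the loss is $j(1+u)$ up to a constant, so FTRL plays $u=-j/\eta\ge-1/4$. It pays at least $3m/4$ more than the predictor $u=-1$.

**Case 2: $\eta<R$.** Put $g=1/R$. Begin with $\lceil T/2\rceil$ points of score 0. Then run $\lfloor\min\{R/2,\ T/(3K)\}\rfloor$ cycles, at levels $c=0,2g,4g,\dots$. A cycle consists of $\lfloor K/8\rfloor$ pairs of points with scores $c+g+u$ and $c+g-u$, followed by $K$ points of score $c+2g$. The cycles take at most $5T/12$ rounds. Fill the remaining rounds with the score 0.

We compare FTRL with the predictor $u=0$. Except just after the first point of a pair, the cumulative loss is even and convex, so FTRL plays 0.

Let $t$ be the second round of a pair. For $|u|\le g$, the sloped points of the current cycle have scores at least $c$, and there are at most $K/4$ of them. All other points have scores at most $c$, and at least $K$ have score exactly $c$. Hence $F_{t-1}(u)=F_{t-1}(0)+u$ on $[-g,g]$. Comparing the FTRL iterate $u_t$ with $-g$ gives
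$$F_{t-1}(u_t)\le F_{t-1}(0)-g+\eta g^2/2\le F_{t-1}(0)-g/2.$$
Since $F_t$ is even and convex, $F_t(u_t)\ge F_t(0)$. So each pair adds at least $g/2$ to the regret, for a total of $\Omega(\min\{K,T/R\})=\Omega(R)$. ∎

## E Proof of Theorem 6

We use a standard consequence of the logarithmic Sobolev inequality for strongly log-concave measures ([14] and [15, Chapter 5]). Suppose $p$ has density proportional to $\exp(-V(w)-\|w\|^2/(2\sigma^2))$ on a convex set, with $V$ convex. Then every $G$-Lipschitz function $f$ satisfies
$$\mathbb E_p\,e^{a(f-\mathbb E_pf)}\le e^{a^2\sigma^2G^2/2}\qquad\text{for all }a\in\mathbb R.\tag{4}$$
Write $\Lambda=\log T$.

**Lemma 9.** *For such $p$ and $f$, and any $\tau>0$, put $\mu=\mathbb E_pf$ and $\Delta=-\tau\log\mathbb E_pe^{-f/\tau}$.*

*(a) We have $\mu-\Delta\le\sigma^2G^2/(2\tau)$.*

*(b) If $f\ge0$, then $\mu-\Delta\le\big(3\sigma G\sqrt\Lambda\,\mu+\sigma^2G^2/T\big)/\tau$.*

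*Proof.* Part (a) is (4) with $a=-1/\tau$. It implies (b) when $\mu\ge\sigma G$.

Suppose $\mu<\sigma G$, and put $b=3\sigma G\sqrt\Lambda\ge\mu+\sigma G\sqrt{2\Lambda}$. By (4), for $s\ge0$,
$$\Pr(f>b+s)\le T^{-1}e^{-s^2/(2\sigma^2G^2)}.$$
Integrating gives $\mathbb E(f-b)_+^2\le2\sigma^2G^2/T$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have $\mu-\Delta\le\mathbb Ef^2/(2\tau)$. Now use $f^2\le2bf+(f-b)_+^2$. ∎

Let $R=d^{1/4}\sqrt{K\Lambda}$ for Prec@k, and $R=d^{1/4}\sqrt{K\Lambda}+2K/\sqrt{T_+}$ for pAUC. If $R>K/24$, a fixed predictor has regret $O(R)$. Otherwise, run (3) with $\sigma^2=1/(d\Lambda)$ and $\tau=R\sigma^2$. Then
$$\theta:=\frac{12\sigma\sqrt\Lambda}\tau=\frac{12\Lambda\sqrt d}R\le\frac{12R}K\le\frac12.$$

Let $\mu_t=\mathbb E_{p_t}\mathcal L_t\ge0$ and $\Phi_t=-\tau\log\mathbb E_{p_1}e^{-F_t/\tau}$. Then $\Phi_0=0$ and
$$\Phi_t-\Phi_{t-1}=-\tau\log\mathbb E_{p_t}e^{-\mathcal L_t/\tau}.$$
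Apply Lemma 9(a) to the positive rounds of pAUC. Their error terms total at most $2K^2/(T_+R)\le R/2$. Apply Lemma 9(b) with $G=4$ to all other rounds. Summing gives
$$(1-\theta)\sum_t\mu_t\le\Phi_T+16/R+R/2.$$

Let $w^*$ minimize $F_T$ over $\mathcal W$, with value $F^*\le6K$. By convexity, $F_T\le F^*+6$ on the set $(1-1/T)w^*+\mathcal W/T$. This set has $p_1$-measure at least $T^{-d}e^{-1/(2\sigma^2)}$. Therefore
$$\Phi_T\le F^*+6+\tau\Big(d\Lambda+\frac1{2\sigma^2}\Big)=F^*+6+\frac{3R}2.$$
Combining the last two displays,
$$\mathbb E\,\mathrm{Reg}=\sum_t\mu_t-F^*\le2\big(6K\theta+6+2R+16/R\big)=O(R).\qquad∎$$

## F Proof of Theorem 8

Put $\Lambda=\log T$ and $R=K^{4/5}\Lambda^{2/5}$. We may assume $R\le K/18$, since otherwise a fixed predictor suffices. Set $\sigma=K\sqrt\Lambda/R^2$ and $\tau=R\sigma^2$. These choices give
$$K^2\sigma^2\Lambda=R,\qquad\sigma\sqrt\Lambda\le1,\qquad\theta:=\frac{9\sigma\sqrt\Lambda}\tau=\frac{9R}K\le\frac12.\tag{5}$$

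**Extending the loss.** On the unit ball, no positive has a larger list entry than a negative. So there $F_t$ differs by a constant from
$$H_t(w)=\mathrm{top}_{\min\{K_t,t_-\}}(s_i:y_i=-1)+\mathrm{top}_{(K_t-t_-)_+}(s_i:y_i=1)-\sum_{y_i=1}s_i,$$
where all indices are at most $t$. The function $H_t$ is convex and positively homogeneous on $\mathbb R^d$. Put $D_t=H_t-H_{t-1}$ and $H^*=\min_{\|w\|\le1}H_T(w)\le0$, so that $\mathrm{Reg}=\sum_tD_t(w_t)-H^*$.

For the analysis, define the seminorm $|w|_X=\max_{i\le T}|\langle w,x_i\rangle|\le\|w\|$. In this seminorm, $H_T$ is $2K$-Lipschitz. Each $D_t$ is 3-Lipschitz on the ball by Lemma 1, and hence everywhere by homogeneity.

**The method.** For $g\sim\mathcal N(0,\sigma^2I)$, define
$$\Psi_t(b)=-\tau\log\mathbb E\exp\Big(-\frac{H_t(g)+\langle b,g\rangle}\tau\Big)-\|b\|.$$
This function is continuous, and Jensen's inequality gives $\Psi_t(b)\le\mathbb EH_t(g)-\|b\|$. It therefore has a maximizer $b_t$. In round $t$, let
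$$p_t(w)\ \propto\ \exp\Big(-\frac{H_{t-1}(w)+\langle b_{t-1},w\rangle}\tau-\frac{\|w\|^2}{2\sigma^2}\Big),\qquad w\in\mathbb R^d.$$
The mean $m_t$ of $p_t$ is the gradient of the first term of $\Psi_{t-1}$ at $b_{t-1}$. Optimality of $b_{t-1}$ thus gives $\|m_t\|\le1$.

Let $S_t(w)$ be the set of the $K_t$ earlier negatives with the highest scores under $w$, or all of them if there are fewer. Break ties by index. The learner draws $\omega_t\sim p_t$ and plays
$$w_t=\frac{v_t}{\max\{1,\|v_t\|\}},\qquad\text{where }v_t=\mathbb E[\omega_t\mid S_t(\omega_t)].$$

Call round $t$ *regular* if $y_t=-1$, $K_t=K_{t-1}$, and at least $K_t$ negatives precede it. At most $3K$ rounds are irregular. Put $\mu_t=\mathbb ED_t(\omega_t)$ and $A=\sum_t\mu_t$.

**Step 1: the samples have low regret.** Let $\Phi_t=\Psi_t(b_t)$. Then $\Phi_0=0$, and
$$\Phi_t\ge\Psi_t(b_{t-1})=\Phi_{t-1}-\tau\log\mathbb E_{p_t}e^{-D_t/\tau}.$$
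By (4) and the usual bound on the maximum of $2T$ sub-Gaussian variables,
$$\mathbb E|g|_X\le2\sigma\sqrt\Lambda,\qquad\mathbb E|\omega_t-m_t|_X\le2\sigma\sqrt\Lambda.\tag{6}$$
In particular, $|\mu_t|\le3\,\mathbb E|\omega_t|_X\le9$. So the sum of $\mu_t$ over regular rounds is at most $A+27K$.

In regular rounds $D_t\ge0$. Apply Lemma 9(b) to these rounds and Lemma 9(a) to the others, with $G=3$. This gives
$$A\le\Phi_T+\theta(A+27K)+\frac9R+\frac{27K}{2R}.$$

Let $w^*$ attain $H^*$, and let $Q=\mathcal N(w^*,\sigma^2I)$ and $P=\mathcal N(0,\sigma^2I)$. The variational inequality $-\tau\log\mathbb E_Pe^{-f/\tau}\le\mathbb E_Qf+\tau\,\mathrm{KL}(Q\|P)$ yields, for every $b$,
$$\Psi_T(b)\le\mathbb EH_T(w^*+g)+\langle b,w^*\rangle-\|b\|+\frac\tau{2\sigma^2}\le H^*+4\sqrt R+\frac R2.$$
Since $H^*\le0$, $\theta K=9R$ and $K\le R^2$, the last two displays give $A-H^*=O(R)$.

**Step 2: rounding is free in regular rounds.** For a set $S$ of $K_t$ earlier negatives, let
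$$f_S(w)=\Big(\langle w,x_t\rangle-\min_{i\in S}\langle w,x_i\rangle\Big)_+.$$
This function is convex, nonnegative and positively homogeneous. By (1), $D_t(w)\le f_S(w)$, with equality when $S=S_t(w)$. On the event $S_t(\omega_t)=S$, Jensen's inequality gives
$$D_t(w_t)\le f_S(w_t)\le f_S(v_t)\le\mathbb E[D_t(\omega_t)\mid S_t(\omega_t)=S].$$
Hence $\mathbb ED_t(w_t)\le\mu_t$.

**Step 3: rounding is cheap in irregular rounds.** Suppose the event $S_t(\omega_t)=S$ has probability $\pi_S>0$. On this event, Jensen's inequality and (4) give, for every vector $a$,
$$e^{\langle a,v_t-m_t\rangle}\le e^{\sigma^2\|a\|^2/2}/\pi_S.$$
Optimizing over $a$ yields $\|v_t-m_t\|^2\le2\sigma^2\log(1/\pi_S)$. There are at most $T^K$ sets $S$, so
$$\mathbb E\|v_t-m_t\|^2\le2\sigma^2K\Lambda.$$
Since $\|m_t\|\le1$,
$$\|w_t-v_t\|=(\|v_t\|-1)_+\le\tfrac12(\|v_t\|^2-1)_+\le|\langle m_t,v_t-m_t\rangle|+\tfrac12\|v_t-m_t\|^2.$$
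By Jensen's inequality and (4), the first term on the right has mean at most $\sigma$. So $\mathbb E\|w_t-v_t\|\le\sigma+\sigma^2K\Lambda$.

Jensen's inequality and (6) also give $\mathbb E|v_t-m_t|_X\le2\sigma\sqrt\Lambda$. Therefore
$$\mathbb ED_t(w_t)-\mu_t\le3\,\mathbb E|w_t-\omega_t|_X\le15\sigma\sqrt\Lambda+3\sigma^2K\Lambda.$$
By (5), these errors sum to at most $45\sqrt R+9R$ over the irregular rounds.

Together, the three steps give $\mathbb E\,\mathrm{Reg}\le A-H^*+45\sqrt R+9R=O(R)$. ∎
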